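# On Ordered Blind Signal Extraction: Sorting Criteria and a Sharp Tail Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cruces-Alvarez, Cichocki, and Amari showed that a weighted sum of convex non-Gaussianity indexes is globally maximized by extracting the most interesting sources in order. This letter asks when every local maximum is global, so that local ascent sorts the sources. For two or more outputs, we characterize the convex indexes with this property, assuming that they are finite and continuous in the mixing coefficients. They are convex functions, with restricted slopes, of an index that is exactly conserved under orthogonal mixing. Their existence depends on the source tails. For tails of order $\exp(-x^2L(x))$, with $L$ nondecreasing and of moderate growth, a sorting index that distinguishes two bounded sources exists if and only if $\int^\infty dx/(xL(x))$ converges. On the class of all finite-variance sources, only the zero index sorts.**

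***Index Terms*—Blind signal extraction, contrast functions, local maxima, moment generating function, ordering of independent components.**

## I. Introduction

BLIND SIGNAL extraction (BSE) seeks to recover a few interesting sources from a linear mixture of many independent ones. Cruces-Alvarez, Cichocki, and Amari [1] proved that, for a wide family of convex indexes, a weighted sum of the output indexes is largest when the outputs are the best sources in decreasing order. Their proof bounds the contrast by the function that Brockett [2] used to sort lists, whose local maxima are all global. The contrast need not inherit this property. As noted in [1], the gradient algorithm of [3] may stop at other sources and must then be run again. In this letter, we ask whether some index avoids this.

Earlier results on local maxima concern a weaker requirement, namely, that no local maximum leaves the sources mixed. It holds for the kurtosis with one output [4], for the range of bounded sources [5], and for the entrywise fourth-power criterion on the orthogonal group [6], [7]. These results do not control which source appears at which output. With the entropy, too, every regular non-Gaussian source is a local optimum [8]. A prescribed order can be built into the global maximum [1], [9], but the ordering method of [10] still searches for that maximum by random restarts. Eigenvalue methods such as [11] do order the sources, using joint statistics of all the sensors. Our question is whether the marginal laws of the outputs suffice.

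We first show that sorting forces a conservation law. This leads to nonnegative statistics that, like the variance, are additive and homogeneous of degree two. Additive statistics are known to be rigid under continuity or monotonicity assumptions [12]–[14], which are not available here. We find that, without them, rigidity is decided by an integral test on the tails.

We use the prewhitened model of [1]. The sources $\mathbf S=[S_1,\ldots,S_N]^T$ are independent and normalized (zero mean and unit variance). The observations and the $P$ outputs are

$$\mathbf X=\mathbf{AS},\qquad \mathbf Y=\mathbf{UX}=\mathbf{GS},\qquad \mathbf{GG}^T=\mathbf I_P \tag{1}$$

where $\mathbf A$ is orthogonal. We denote by $Z$ a standard Gaussian variable, and by $M_W(z)=E[e^{zW}]$ the moment generating function (m.g.f.) of $W$. Except for observations, the terms of a sum of random variables are independent.

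## II. Criteria for Ordered BSE

A *source class* $\mathcal C$ is a set of zero-mean, finite-variance laws that contains the Gaussian ones and is closed under linear combinations. An *index* on $\mathcal C$ is a real function $\psi$ of its normalized laws with the following *properties*.

1) $\psi\ge0$ and $\psi(Z)=0$.

2) For all normalized sources and every unit vector $\mathbf g$,

$$\psi\Big(\sum_j g_jS_j\Big)\le\sum_j g_j^2\,\psi(S_j). \tag{2}$$

3) For fixed sources, the left side of (2) is continuous in $\mathbf g$.

The first two are those of [1], [15], without the requirement of strict convexity. The third is a minimal requirement for local search. We extend $\psi$ to nonzero variables by normalizing them.

An index $\lambda$ is *conserved* if (2) is always an equality. Equivalently, $V(W)=\operatorname{Var}(W)\lambda(W)$ satisfies

$$V(W+W')=V(W)+V(W'),\qquad V(aW)=a^2V(W). \tag{3}$$

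Throughout, we fix $2\le P\le N$ and weights $d_1>\cdots>d_P>0$. We put $d_k=0$ for $k>P$ and $r=\min_{i<P}d_i/d_{i+1}$. We say that $\psi$ *sorts* if, for every choice of $N$ sources in $\mathcal C$, every local maximum (strict or not) of

$$\Psi(\mathbf G)=\sum_{i=1}^P d_i\,\psi(Y_i) \tag{4}$$

is global.

*Theorem 1:* An index $\psi\not\equiv0$ sorts if and only if $\psi=f\circ\lambda$, where $\lambda$ is a conserved index and $f$ is a continuous, convex, strictly increasing function on the range of $\lambda$, such that $f(0)=0$ and

$$s'<rs\quad\text{for any two chord slopes } s,s' \text{ of } f. \tag{5}$$

In this case, at every local maximum, $Y_i$ contains only sources whose index equals the $i$th largest of $\psi(S_1),\ldots,\psi(S_N)$.

*Proof:* Suppose first that $\psi=f\circ\lambda$. Complete $\mathbf G$ to an orthogonal matrix and put $\mathbf H=\mathbf G\boldsymbol\Lambda\mathbf G^T$, where $\boldsymbol\Lambda=\operatorname{diag}(\lambda(S_j))$. Then $\lambda(Y_i)=H_{ii}$. Choose the completion so that the lower right block of $\mathbf H$, of size $N-P$, is diagonal. Rotating rows $i\le P$ and $k>i$ by an angle $\theta$ adds

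$$h=H_{ik}\sin2\theta+(H_{kk}-H_{ii})\sin^2\theta \tag{6}$$

to $H_{ii}$ and subtracts it from $H_{kk}$. By (5), this increases $\Psi$ whenever $h>0$. At a local maximum, therefore, $H_{ik}=0$ and $H_{ii}\ge H_{kk}$. The first $P$ rows are thus the leading eigenvectors of $\boldsymbol\Lambda$, in order. This proves sufficiency and the last assertion.

Now suppose that $\psi$ sorts.

*Step 1: Mixing two sources of equal index preserves it.* Let $\psi(S)=\psi(T)=c$. We claim that $\psi(aS+bT)=c$ when $a^2+b^2=1$. By (2), we may assume $c>0$ and $ab\ne0$.

Take as sources $S$, $T_\delta=\sqrt{1-\delta^2}\,T+\delta Z$, and $N-2$ Gaussians, and call the contrast $\Psi_\delta$. The value $c_\delta=\psi(T_\delta)$ is less than $c$ and tends to $c$ as $\delta\downarrow0$. The numbers $m_i=G_{i1}^2+G_{i2}^2$ satisfy $m_i\le1$ and $\sum_i m_i\le2$, so

$$\Psi_\delta\le(c-c_\delta)\sum_i d_iG_{i1}^2+c_\delta\sum_i d_im_i\le d_1c+d_2c_\delta. \tag{7}$$

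The bound is attained, and every global maximum has $G_{11}^2=1$.

Let $\mathbf G^*$ be $[\mathbf I_P,\mathbf 0]$ with its first two rows exchanged. Let $\Omega_\delta$ be its connected component in the open set $\{\Psi_\delta>\Psi_\delta(\mathbf G^*)-\delta\}$. The maximum of $\Psi_\delta$ over the closure of $\Omega_\delta$ is attained inside $\Omega_\delta$. It is a local maximum, hence a global one. The function

$$(aG_{11}+bG_{12})(aG_{12}-bG_{11}) \tag{8}$$

equals $-ab$ there and $ab$ at $\mathbf G^*$, so it vanishes somewhere in $\Omega_\delta$.

Letting $\delta\downarrow0$, compactness and Property 3) give a zero of (8) at which $\Psi_0\ge(d_1+d_2)c$. Since $\psi(Y_i)\le cm_i$, this forces $m_1=m_2=1$ and $\psi(Y_1)=\psi(Y_2)=c$. By (8), one of these two outputs is $\pm(aS+bT)$.

*Step 2: Dilution with noise is additive.* For normalized $W$, let $u_W(t)=\psi(\sqrt t\,W+\sqrt{1-t}\,Z)$. This function is continuous, and (2) gives $u_W(st)\le s\,u_W(t)$ for $0\le s\le1$. Hence, for $0<c\le\psi(W)$, the equation $u_W(t)=c$ has a unique solution $t_W(c)$, which is continuous and strictly increasing in $c$. Extend $t_W$ by normalizing $W$, and put

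$$D_c(W)=\operatorname{Var}(W)/t_W(c).$$

This is the total variance once enough Gaussian noise has been added to $W$ to lower its index to $c$.

Let $\mathcal C_+$ be the set of variables of positive index. For $W,W'\in\mathcal C_+$, put $c_*=\min\{\psi(W),\psi(W')\}$, and dilute both variables to a level $c\in(0,c_*]$. By Step 1, their sum has index $c$. It is also a dilution of $W+W'$. Thus $\psi(W+W')\ge c_*$ and

$$D_c(W+W')=D_c(W)+D_c(W'). \tag{9}$$

*Step 3: All dilution curves are proportional.* Let $a,b\in(0,c_*]$ and $c=(a+b)/2$. Rescale the variables so that $D_a(W)=D_b(W')=1/2$, and dilute them to the levels $a$ and $b$. The sum has unit variance and, by (2), index at most $c$. Hence $D_c(W+W')\le1$, and (9) yields

$$\frac{t_W(a)}{t_W(c)}+\frac{t_{W'}(b)}{t_{W'}(c)}\le2. \tag{10}$$

Taking $W'$ to be a copy of $W$ shows that $t_W$ is concave. Next take $a=c+h$ and $b=c-h$. Equality holds at $h=0$, so $\log t_W$ and $\log t_{W'}$ have the same derivative wherever both are differentiable. Both are locally Lipschitz on $(0,c_*)$, so $t_W/t_{W'}$ is constant on $(0,c_*]$.

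Consequently, there is one continuous, concave, strictly increasing function $\phi>0$, defined on the positive values of $\psi$, such that $t_W(c)=\phi(c)/\phi(\psi(W))$. By (9), $V(W)=\operatorname{Var}(W)\phi(\psi(W))$ satisfies (3) on $\mathcal C_+$.

*Step 4: Variables of zero index.* For any $R\in\mathcal C$, Property 3) provides $W\in\mathcal C_+$, of large variance, with $W+R\in\mathcal C_+$. Define $V(R)=V(W+R)-V(W)$. By additivity on $\mathcal C_+$, this does not depend on $W$, and (3) now holds on $\mathcal C$. Also $V(Z)=0$, because $D_c(W+Z)=D_c(W)$ for small $c$.

Put $\lambda=V/\operatorname{Var}$ and $\phi_0=\phi(0+)\ge0$. On $\mathcal C_+$, we have $\lambda>\phi_0$. Suppose $\psi(R)=0$. The mixtures of $W$ and $R$ have arbitrarily small positive indexes, while their values of $\lambda$ are at least $\min\{\lambda(W),\lambda(R)\}$. Thus $\lambda(R)\le\phi_0$.

If $\lambda(R)<\phi_0$, take $W$ as the second source and copies of $R$ as the others, all normalized. Near $[\mathbf I_P,\mathbf 0]$, every output except $Y_2$ has zero index. That point is then a local maximum of value $d_2\psi(W)$, although $d_1\psi(W)$ is attainable. Hence $\lambda(R)=\phi_0$, and the choice $R=Z$ gives $\phi_0=0$. So $\lambda$ is a conserved index, and $\psi=f\circ\lambda$ with $f=\phi^{-1}$ and $f(0)=0$.

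*Step 5: The slopes.* Suppose that two chords have slopes $s'\ge rs$, and choose $i<P$ with $d_i=rd_{i+1}$. Let $a$ be the left endpoint of the chord of slope $s$, and $b$ the right endpoint of the other chord. Convexity gives $a<b$.

Take $i$ sources with $\lambda=b$ and $N-i$ sources with $\lambda=a$. Consider an extraction that places the former at the outputs in $J=\{1,\ldots,i-1,i+1\}$. At nearby points, $H_{kk}=b-h_k$ for $k\in J$ and $H_{kk}=a+h_k$ otherwise, with small $h_k\ge0$. Since the trace is fixed, the $h_k$ have the same sum $h$ over $J$ and over its complement. By convexity, the change in $\Psi$ is at most $(d_is-d_{i+1}s')h\le0$. This extraction is therefore a local maximum. Exchanging outputs $i$ and $i+1$ improves it, which is a contradiction. □

*Corollary 1:* A sorting index satisfies $\psi(S_1+\cdots+S_n)=\psi(S_1)$ for identically distributed sources. Hence no nonzero index that is strictly convex, or that tends to zero in the central limit theorem, can sort. An index sorts for all choices of weights if and only if it is conserved.

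*Proof:* The first assertion holds for $\lambda$, hence for $f\circ\lambda$. The function $f$ was constructed without reference to the weights, and (5) holds for all $r>1$ exactly when $f$ is linear. □

## III. Existence of Sorting Indexes

Let $L:[0,\infty)\to[1,\infty)$ be nondecreasing, with $L(2x)\le\sqrt2\,L(x)$ for all large $x$. Let $\mathcal C_L$ consist of the laws of $W+\sigma Z$, where $W$ has zero mean and, for some $c,C>0$,

$$\Pr(|W|>x)\le C\exp\big(-cx^2L(cx)\big),\qquad x\ge0. \tag{11}$$

This source class contains all bounded sources. For bounded $L$, it is the class of laws with at most Gaussian tails. The deciding condition will be

$$\int_1^\infty\frac{dx}{xL(x)}<\infty. \tag{12}$$

For $L(x)=\log^\beta(e+x)$, it means $\beta>1$.

For normalized $Y\in\mathcal C_L$, let $z_k$ be the complex zeros of $M_Y$, counted with multiplicity, and define

$$\lambda_0(Y)=\sum_k|z_k|^{-2}. \tag{13}$$

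For purely imaginary zeros, this sum appears in Newman's expression for the variance [16].

*Theorem 2:* If (12) holds, then $\lambda_0$ is a conserved index on $\mathcal C_L$, and so it sorts. It vanishes only at the Gaussian law and is not constant on bounded sources.

*Proof:* Gaussian terms contribute no zeros, so consider $W$ satisfying (11). For $t\ge1$, put $x_t=\sqrt t+2t/(cL(c\sqrt t))$. For $x\ge x_t$, the tail in (11) is at most $Ce^{-2tx}$, so $E[e^{t|W|}]\le e^{tx_t}+C$. By Jensen's formula, the number $n(t)$ of zeros in $|z|\le t$ satisfies

$$n(t/e)\le tx_t+\log(1+C).$$

Hence $\sum_k|z_k|^{-2}=2\int_0^\infty n(t)t^{-3}dt$ is finite, by (12).

The zeros of $\prod_jM_{S_j}(g_jz)$ are those of the $M_{S_j}$ divided by the nonzero $g_j$. This gives equality in (2). The m.g.f.'s have order at most two, so, by Hadamard's theorem, one without zeros is Gaussian.

Finally, consider a normalized binary source with probabilities $p$ (at its positive value) and $q=1-p$. Its zeros are $\sqrt{pq}\,(a+\mathrm i\pi(2k+1))$, where $k\in\mathbb Z$ and $a=\log(q/p)$. The partial fraction expansion of $\tanh$ gives

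$$\lambda_0=\frac{\tanh(a/2)}{2apq}=\frac{\sinh a}{a} \tag{14}$$

which is not constant. □

Suppose now that (12) fails. We will build one law in $\mathcal C_L$ from which an unlimited amount of a bounded source can be removed in exchange for another.

Put $\ell_k=1/L(2^{k+k_0})$, with $k_0\ge0$ so large that $\ell_{k+1}\ge\ell_k/\sqrt2$ for all $k\ge0$. Then $\sum_k\ell_k=\infty$. Let

$$n_k=\lfloor4^k\ell_k\rfloor,\qquad Q(z)=1-z^2/2+z^4/4.$$

The polynomial $Q$ is positive on the real axis. It cancels the variance of a normalized source, in the sense that $QM_S=1+O(z^3)$.

*Lemma 1:* Let $S$ and $T$ be bounded normalized sources. There is a random variable $B$ such that, for every choice of $F_k\in\{QM_S,\,QM_T,\,1\}$,

$$M(z)=M_B(z)\prod_{k\ge0}F_k(2^{-k}z)^{n_k} \tag{15}$$

is the m.g.f. of a law in $\mathcal C_L$.

*Proof:* The product converges locally uniformly because $\sum_k n_k8^{-k}<\infty$. We prove that the inverse transform of $M$ is positive by the classical method of exponential tilting. The constants $c,C>0$ below depend only on $L$, $S$, and $T$.

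Let $j(t)$ be the least $j\ge0$ with $t\le2^j$. Put $\ell(t)=\ell_{j(t)}$ and $\omega(t)=\min\{t,1/t\}$. We have $\ell(st)\ge\ell(t)/\sqrt{2s}$ for $s\ge1$, and geometric summation gives

$$\sum_{k\le j}2^k\ell_k\le C2^j\ell_j,\qquad \sum_k\ell_k\,\omega(2^{-k}t)\le C\ell(t). \tag{16}$$

For an entire function $F$ that is positive on the real axis, write

$$F^\circ(x,y)=\frac{F(x+\mathrm iy)}{F(x)}\,e^{-\mathrm iyF'(x)/F(x)}.$$

This operation respects products and dilations. If $F$ is an m.g.f., then $F^\circ(x,\cdot)$ is the characteristic function of the law tilted by $e^{xu}$ and then centered. We also write $q=y^2\ell(|x+\mathrm iy|)$.

*Step 1: The variable $B$.* Let $\ell_\infty=\lim\ell_k$ and $b_k=\lceil4^k(\ell_k-\ell_{k+1})\rceil$. Let $B_1$ be the sum of $\sqrt{\ell_\infty}Z$ and, for each $k$, of $b_k$ variables uniform on $[-2^{-k},2^{-k}]$. We have $b_k\le C4^k\ell_k$ and

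$$\ell_j\le\ell_\infty+\sum_{k\ge j}4^{-k}b_k\le C\ell_j.$$

The uniform law on $[-1,1]$, tilted by $e^{wu}$, has variance at most $\min\{1,w^{-2}\}$. If $|w|\le1$, its density is bounded below. Its variance is then at least $c$, and its characteristic function has modulus at most $e^{-cv^2}$ for $|v|\le1$. With $K=\log M_{B_1}$, summation over the scales gives

$$c\,\ell(|x|)\le K''(x)\le C\ell(|x|),\qquad |M_{B_1}^\circ(x,y)|\le e^{-cq}. \tag{17}$$

We take $B$ to be the sum of $\alpha$ copies of $B_1$, where $\alpha$ is a large integer.

*Step 2: One factor.* We claim that

$$|F^\circ(w,v)-1|\le\exp\big(Cv^2\omega(|w+\mathrm iv|)\big)-1 \tag{18}$$

if $F=Q$ and $|w|\ge1/2$, or if $F\in\{QM_S,QM_T\}$ and $|w|\le2$. We use the fact that $|a_i-1|\le e^{\eta_i}-1$ implies $|\prod a_i-1|\le e^{\sum\eta_i}-1$.

The function $Q^\circ$ is the product of $(1+\mathrm i\xi)e^{-\mathrm i\xi}$ over the four nonreal roots $\zeta$ of $Q$, where $\xi=v/(w-\zeta)$. Each factor differs from one by at most $\exp(2\min\{|\xi|,|\xi|^2\})-1$, and $|\xi|\le C|v|/(1+|w|)$. Hence

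$$|Q^\circ-1|\le\exp\big(Cv^2/(1+|w+\mathrm iv|)\big)-1.$$

For $|w|\le2$, the same bound holds for $M_S^\circ$ and $M_T^\circ$, which differ from one by at most $\min\{2,Cv^2\}$. This proves (18) outside a small fixed disc about the origin. Inside that disc, only $F=QM_S$ and $F=QM_T$ occur. They satisfy $(\log F)''(z)=O(|z|)$, and Taylor's formula gives (18).

*Step 3: The product.* Fix a real $x_0$, and let $j=j(|x_0|)$ and $I=[x_0-2^{j-2},x_0+2^{j-2}]$. Let $\Phi$ be the infinite product in (15) with the factors $M_S$ and $M_T$ deleted for $k<j$. The deleted factors form the m.g.f. of a variable $\Delta$, and (16) gives $|\Delta|\le C2^j\ell_j$.

For $x\in I$, the bound (18) applies to every factor of $\Phi$. Moreover, $Q'/Q$ is bounded on the real axis, and $(\log F_k)'(w)=O(w^2)$ for $|w|\le2$. Using (16), we obtain

$$|\Phi^\circ(x,y)-1|\le e^{Cq}-1,\qquad |(\log\Phi)'(x)|\le C2^j\ell_j. \tag{19}$$

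Since $x_0$ is arbitrary, it follows that $|M(x+\mathrm iy)|\le M(x)e^{-(c\alpha-C)q}$ for all $x,y$. For large $\alpha$, Cauchy's theorem then shows that

$$p(u)=\frac1{2\pi}\int M(x+\mathrm iy)\,e^{-u(x+\mathrm iy)}\,dy$$

does not depend on $x$. The function $p$ is real, decays faster than any exponential, and satisfies $\int e^{zu}p(u)du=M(z)$. Define $\tilde p$ in the same way from $M_B\Phi$, using any $x\in I$. Then $p(u)=E[\tilde p(u-\Delta)]$.

*Step 4: Positivity.* For $x\in I$, put $u(x)=\alpha K'(x)+(\log\Phi)'(x)$. The value $\tilde p(u(x))$ is a positive multiple of

$$\int M_B^\circ\,dy+\int M_B^\circ\,(\Phi^\circ-1)\,dy. \tag{20}$$

Let $s=\sqrt{\ell(|x|)}$. The first integral is $2\pi$ times the tilted density of $B$ at its mean. This density is log-concave. A log-concave density on the line is, at its mean, at least $1/e$ times its maximum [17], and the maximum is at least $(12\operatorname{Var})^{-1/2}$. By (17), the first integral is therefore at least $c\,\alpha^{-1/2}/s$.

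The regularity of $\ell$ gives $1/\max\{1,|x|\}\le Cs$, and hence $q\ge c(sy)^2/\sqrt{1+|sy|}$. For large $\alpha$, the modulus of the second integral is thus at most

$$\int e^{-c\alpha q}(e^{Cq}-1)\,dy\le\frac C\alpha\int e^{-c\alpha q/2}\,dy\le C\alpha^{-3/2}/s.$$

So $\tilde p(u(x))>0$ on $I$ once $\alpha$ exceeds a constant.

Given $u\in\mathbb R$, choose $x_0$ with $\alpha K'(x_0)=u$. This is possible by (17), since $\ell$ is not integrable. By (17) and (19), the values $u(x)$, $x\in I$, cover the interval of radius $(c\alpha-C)2^j\ell_j$ about $u$. For large $\alpha$, that interval contains every value of $u-\Delta$. Hence $p(u)>0$. As $M(0)=1$ and $M'(0)=0$, $p$ is the density of a zero-mean variable $W$.

*Step 5: Tails.* Fix $\alpha$. For real $w$, we have $\log F_k(w)\le Cw^2\omega(|w|)$. Thus (16) and (17) give $\log M(\pm2^j)\le C4^j\ell_j$. The numbers $u_j=2C2^j\ell_j$ increase to infinity, with $u_{j+1}\le2u_j$. For $u_j\le u<u_{j+1}$, Chernoff's bound gives

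$$\Pr(|W|>u)\le2\exp(-2^{j-1}u).$$

The inequality $u<4C2^j\ell_j$ implies first that $2^j>u/(4C)$, and then that $2^j>uL(u/(4C))/(4C)$. This proves (11). □

*Theorem 3:*

a) If (12) fails, every sorting index on $\mathcal C_L$ takes the same value at all bounded sources.

b) If $L$ is bounded, that value is zero.

c) On the class of all zero-mean, finite-variance laws, only $\psi\equiv0$ sorts.

*Proof:* By Theorem 1, it suffices to consider a conserved index $\lambda$, with $V\ge0$ as in (3).

a) Let $S$ and $T$ be bounded and normalized. Let $W_m$ be given by Lemma 1 with $F_k=QM_T$ for $k<m$ and $F_k=QM_S$ for $k\ge m$. Let $S^{(m)}$ be the sum, over $k<m$, of $n_k$ copies of $2^{-k}S$, and define $T^{(m)}$ likewise. Their variance $v_m=\sum_{k<m}4^{-k}n_k$ tends to infinity. Comparing m.g.f.'s, we find

$$W_m+S^{(m)}\overset{d}{=}W_0+T^{(m)}. \tag{21}$$

Hence $v_m(\lambda(S)-\lambda(T))\le V(W_0)$ for all $m$, so $\lambda(S)\le\lambda(T)$. Exchanging $S$ and $T$ gives equality.

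b) Multiply the centered Gaussian density of variance 3 by $((u^2/3-6)^2+9)/36$. The result is the density of a variable $R\in\mathcal C_L$ with $M_R(z)=e^{3z^2/2}Q(z)$. Redefine $W_m$ by taking $F_k=1$ for $k<m$. Then

$$W_m+S^{(m)}+R^{(m)}\overset{d}{=}W_0+\sqrt{3v_m}\,Z.$$

Thus $v_m\lambda(S)\le V(W_0)$, and $\lambda(S)=0$.

c) We use the classical device of a characteristic function with compact support (see [18]). Consider the convolution Banach algebra of signed measures with norm $\int(1+|u|)^2\,d|\sigma|(u)$. Let $\chi$ be a real Schwartz function whose Fourier transform equals $e^{t^2/2}$ on $[-1,1]$.

Let $\bar S_n$ be the normalized sum of $n$ copies of any source $S$, and let $\sigma_n$ have density $E[\chi(u-\bar S_n)]-E[\chi(u-Z)]$. The map $a\mapsto\chi(\cdot-a)$ is norm continuous and grows at most quadratically. Since $\bar S_n\to Z$ in law with equal second moments, $\|\sigma_n\|\to0$.

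Choose $n(k)$ with $\|\sigma_{n(k)}\|\le2^{-k}$ for $k\ge1$, and define $\tau_k=\log(\delta_0+\sigma_{n(k)})$ by the power series. These measures have summable norms, zero mass, and zero first moment. On $[-1,1]$, the characteristic function of $\bar S_{n(k)}$ is $\exp(-t^2/2+\hat\tau_k(t))$.

Take a centered compound Poisson variable with the nonnegative jump measure $\sum_k|\tau_k|-\sum_{k\le m}\tau_k$. Add a variable with density proportional to $u^{-4}\sin^4(u/4)$, and call the sum $W_m$. It has finite variance, and its characteristic function vanishes outside $[-1,1]$. Therefore

$$W_m+\sum_{k\le m}\bar S_{n(k)}\overset{d}{=}W_0+\sqrt m\,Z.$$

Since $V(\bar S_n)=\lambda(S)$, we obtain $m\lambda(S)\le V(W_0)$ for all $m$. □

## IV. Stability Analysis and Separation of Tied Sources

For a conserved index, put $\lambda_j=\lambda(S_j)$ and $\mathbf D=\operatorname{diag}(d_1,\ldots,d_P)$. The natural gradient used in [1], [3] becomes

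$$\tilde\nabla\Psi=2\big(\mathbf{DG}\boldsymbol\Lambda-\mathbf G\boldsymbol\Lambda\mathbf G^T\mathbf{DG}\big). \tag{22}$$

This is Brockett's vector field, so its known behavior [2], [19] carries over to BSE.

*Corollary 2:* For a conserved index, the flow of (22) converges to a global maximum from almost every initial point. For the iteration with step size $\mu>0$, every extraction that is not a global maximum is unstable. If each of the $P$ largest $\lambda_j$ occurs only once, the ordered extraction is linearly asymptotically stable along the manifold if and only if

$$\mu<\frac1{(d_1-d_N)(\lambda_{\max}-\lambda_{\min})}. \tag{23}$$

*Proof:* An analytic gradient flow on a compact manifold converges. By (6), every critical point other than a global maximum has a direction of positive curvature. By the center-stable manifold theorem, these points attract only a null set.

At an extraction, label the sources so that $Y_i=\pm S_i$. Linearizing (22) shows that the iteration multiplies the tangent coordinate $(i,j)$, with $i\le P$ and $j>i$, by $1-2\mu(d_i-d_j)(\lambda_i-\lambda_j)$. The remaining assertions follow. □

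In [1], the multiplier for a pair of outputs involves a sum $\kappa_i+\kappa_j$ of positive factors, so every order is stable for small steps. Here it involves a product of differences.

A conserved index does not separate sources of equal index. By Corollary 1, no index can do so and also sort all sources. However, a small perturbation does both when the distinct values are sufficiently far apart.

Let $\rho(Y)=\max_k|z_k|^{-2}$, with $\rho(Z)=0$, and put $\rho_j=\rho(S_j)$. Then $\rho(\sum_jg_jS_j)=\max_jg_j^2\rho_j$. Hence, under (12),

$$\psi_\epsilon=\lambda_0+\epsilon\rho,\qquad\epsilon>0 \tag{24}$$

is an index, and (2) is strict whenever two non-Gaussian sources are mixed. This is the strict convexity required in [1].

*Theorem 4:* Assume (12), and let at least $P$ of the sources in $\mathcal C_L$ be non-Gaussian. Let $\gamma$ be the smallest positive difference between the values $\lambda_j=\lambda_0(S_j)$, with $\gamma=\infty$ if they all coincide. Let $\rho_{\min}$ and $\rho_{\max}$ be the extreme positive values of $\rho_j$. If

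$$0<\epsilon<\Big(1-\frac1r\Big)\frac{\gamma\,\rho_{\min}}{2N\rho_{\max}^2} \tag{25}$$

then, at every local maximum of the contrast (4) for $\psi_\epsilon$, each $Y_i$ equals a single source up to sign, and this source has the $i$th largest value of $\lambda_0$.

*Proof:* Complete the local maximum $\mathbf G$ to an orthogonal matrix. For each row $k$, let $l_k$ maximize $\rho_lG_{kl}^2$. Put $w_{kl}=d_k(\lambda_l+\epsilon\rho_l)$ if $l=l_k$, and $w_{kl}=d_k\lambda_l$ otherwise. With these coefficients fixed, $F=\sum_{k,l}w_{kl}G_{kl}^2$ is a lower bound for $\Psi$ that is exact at $\mathbf G$. So $\mathbf G$ is a local maximum of $F$.

Let $J$ be the set of columns with the largest $\lambda_l$. Choose $j\in J$, taking $j=l_1$ if $l_1\in J$. Suppose that $t=G_{1j}$ satisfies $|t|<1$. We use the rank-two rotation of [7]. With column $j$ written first,

$$\mathbf G=\begin{bmatrix}t&\sqrt{1-t^2}\,\mathbf v^T\\ \sqrt{1-t^2}\,\mathbf u&\mathbf B-t\,\mathbf{uv}^T\end{bmatrix}$$

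where $\mathbf u$ and $\mathbf v$ are unit vectors, $\mathbf{Bv}=\mathbf 0$, and $\mathbf B^T\mathbf u=\mathbf 0$. This matrix stays orthogonal when only $t$ varies. Along this curve, $F$ is a quadratic polynomial in $t$, with leading coefficient

$$\sum_{k\ne1,\;l\ne j}u_k^2v_l^2\,(w_{1j}-w_{1l}-w_{kj}+w_{kl}). \tag{26}$$

If $j=l_1$, every bracket is at least $(d_1-d_k)(\lambda_j-\lambda_l+\epsilon\rho_j)>0$.

If $l_1\notin J$, let $\tau=\sum_{l\notin J}G_{1l}^2$. For $l\in J$, we have $\rho_{\min}G_{1l}^2\le\rho_{\max}\tau$, and so $\tau\ge\rho_{\min}/(N\rho_{\max})$. Then (26) is at least $(d_1-d_2)\gamma\tau-2\epsilon d_1\rho_{\max}$, which is positive by (25).

In both cases, $F$ is strictly convex in $t$, contradicting local maximality. Hence $G_{1j}=\pm1$. Delete this row and column, and repeat the argument for the next output. □

For bounded sources, the contrast for $\lambda_0$ can be estimated consistently from independent samples. Let $V_0(W)$ be the sum (13) for an unnormalized variable. Then $V_0(\mathbf u^T\mathbf X)=\mathbf u^T\mathbf A\boldsymbol\Lambda\mathbf A^T\mathbf u$, so the values $V_0(X_k\pm X_l)$ determine the contrast. For any law on $[-b,b]$, Jensen's formula gives $n(t)\le ebt$, so the zeros outside $|z|\le t$ contribute at most $2eb/t$. The empirical m.g.f. converges locally uniformly, almost surely. By Hurwitz's theorem, the empirical values of $V_0$ then converge almost surely to the true ones. We do not claim a rate.

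## V. Example

The experiment in [1] uses $N=100$ binary sources, five with $p=0.2$ and 95 with $p=0.5$. Its third-order cumulant index vanishes on the unwanted sources. Consider also a harder variant, in which these 95 sources have $p=0.4$. The zeros found in the proof of Theorem 2 give the following values.

| $p$ | 0.2 | 0.4 | 0.5 |
|---|---|---|---|
| $\lambda_0$ | 1.353 | 1.028 | 1 |
| $\rho$ | 0.530 | 0.415 | 0.405 |

Take $P=5$ and $d_i=2^{-i}$. In the variant, no third-order cumulant vanishes. By the stability analysis of [1], each of the $\binom{100}{5}\approx7.5\times10^7$ groups of five sources then gives local maxima of the cumulant contrast, and only one group is the desired one. For the index (24), the choice $\epsilon=10^{-3}$ satisfies (25) in both settings. Every local maximum therefore recovers exactly the five desired sources. These statements concern the population contrasts, and no simulations were run.

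## VI. Conclusion

For two or more outputs, we have characterized the convex indexes, finite and continuous in the mixing coefficients, whose weighted contrast has only global maxima. Each is a function of a conserved index. Within the classes $\mathcal C_L$, such an index can distinguish bounded sources exactly when (12) holds, and the zeros of the m.g.f. then provide one. A strictly convex perturbation, small relative to the gaps between the source indexes, also separates tied sources. The characterization for a single output and the sample complexity of sorting remain open.
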